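# The Expected Complexity of Noninterior Path Following for Nonconvex Multiobjective Programming Problems

Claude

*Autonomous unpublished manuscript*

Combined homotopy methods approach the KKT set of many nonconvex multiobjective programs with probability one, but their convergence theorems give no iteration bound. We determine how the cost depends on the accuracy $\varepsilon$. We assume $C^3$ data, a bounded feasible set of dimension $d$, linearly independent active constraint gradients along the deformation, and growth and cone conditions of the usual kind. Given random homotopy parameters and a bound on the second derivatives of the homotopy, a predictor-corrector algorithm finds an $\varepsilon$-KKT point in $O(\varepsilon^{-d/2})$ expected steps, however degenerate the KKT points are. If the objectives satisfy a rank condition of order $\rho$, random weights reduce the bound to $O(\varepsilon^{-(d-\rho)/2})$ for $\rho<d$ and to $O(\log(1/\varepsilon))$ for $\rho=d$. When $\rho$ is smaller than both $d$ and the number of objectives, the exponent is sharp in the worst case over objectives. The lower bound holds for every admissible constraint system and initial point, and for every method whose steps stay in a sufficiently narrow neighborhood of the path. The constants depend on the dimensions, the constraint and homotopy data, and the derivative and rank bounds.

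## 1. Introduction

Throughout, inequalities between vectors are componentwise and $\|\cdot\|$ is the Euclidean or operator norm. We write $\sigma_j(A)$ for the $j$th largest singular value of $A$, with $\sigma_0(A)=\infty$ and $\sigma_j(A)=0$ for $j>\operatorname{rank}A$. We study the multiobjective program
$$
\min_{x\in R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1}
$$
with $C^3$ mappings $f:R^n\to R^p$, $g:R^n\to R^m$, and $h:R^n\to R^l$, and we put $d=n-l\ge1$. Its Karush-Kuhn-Tucker (KKT) system is
$$
\nabla f(x)\lambda+\nabla g(x)u+\nabla h(x)v=0,\quad h(x)=0,\quad Ug(x)=0,\quad g(x)\le0,\quad u\ge0. \tag{2}
$$
Here gradients are columns, $U=\operatorname{diag}(u)$, and $\lambda$ belongs to the unit simplex $\Lambda^+\subset R^p$. We call $x$ an $\varepsilon$-KKT point if all $g_i(x)\le\varepsilon$ and the three equations hold up to an error $\varepsilon$ for some $\lambda\in\Lambda^+$, $u\ge0$, and $v$.

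The probability-one homotopy method of Chow, Mallet-Paret, and Yorke [1] uses Sard's theorem to produce a smooth path from a known point towards a solution. A predictor-corrector algorithm then traces the path (see [2, 3]). Lin et al. [4] introduced a combined homotopy for convex programming, and Song and Yao [5] treated nonconvex problems (1) under a normal cone condition. Su et al. [6] shifted the constraints so that the initial point may be infeasible, and used auxiliary mappings to cover more feasible sets. A recent treatment is given by Ogunleye et al. [7].

The stated motive of [6] is the efficiency of the predictor-corrector algorithm. However, the theorems in [5–7] concern the existence of the path and its limit points. Sard's theorem excludes singular points for almost all parameters. It does not prevent the path from being very long, or from passing so close to singular points that the steps become very short.

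Iteration bounds are known in other settings. For convex problems, see Yu et al. [8] on the combined homotopy and Dai et al. [9] on a noninterior smoothing method. For random complex polynomial systems there is the theory begun by Shub and Smale [10–12]. Certified tracking algorithms have bounds in terms of a weighted length of the path [11, 13]. For real maps, Renegar [14] estimated the expected number of simplicial pivots per unit length, and Yomdin [15] proposed quantitative forms of Sard's theorem as a tool in numerical analysis. Todd [16] gave exponential examples for piecewise-linear methods. We know of no earlier sharp iteration bound, in terms of the accuracy, for a probability-one homotopy on general smooth nonconvex programs.

The first purpose of this paper is to prove such a bound for the homotopy of [6]. Suppose that the regularity, growth, and cone conditions $(D_1)$–$(D_4)$ of Section 2 hold. Suppose also that, at every solution of (2), the vectors
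$$
\nabla(f_q-f_p)\ \ (q<p),\qquad \nabla g_i\ \ (u_i>0),\qquad \nabla h_j\ \ (j\le l)
$$
span a space of dimension at least $l+\rho$. The value $\rho=0$ is always allowed. Larger values measure conflict among the objectives and constraints, much as the rank assumptions of Smale [17] and Hillermeier [18] do. With random parameters and weights, the expected number of steps of an explicit algorithm is
$$
O\big(\varepsilon^{-(d-\rho)/2}\big)\quad\text{if }\rho<d,\qquad O\big(\log(1/\varepsilon)\big)\quad\text{if }\rho=d \tag{3}
$$
(Theorem 9). The algorithm needs a bound on the second derivatives of the homotopy. It needs no convexity, strict complementarity, second-order condition, or assumption on the conditioning of the path.

The second purpose is to show that the exponent in (3) is exact when $\rho\le\min\{p-1,d-1\}$ (Theorem 12). The lower bound holds for each admissible choice of constraints, initial point, and auxiliary mappings. It applies to all polygonal lines in a narrow neighborhood of the path. Thus an exterior initial point cannot improve the worst-case exponent, while each independent conflict between objectives lowers it by $1/2$. This is a lower bound for path following and not for arbitrary algorithms. For instance, the descent method of Hinder and Ye [19] finds approximate Fritz John points with exponent $7/4$ in every dimension; see also [20] for oracle bounds on a cube.

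Some of our tools have a history. Counting steps by a condition length and averaging by the coarea formula come from [10, 11]. Subdivision into cells adapted to Taylor's formula is typical of Yomdin's work, and a step scale $\sqrt\mu$ also occurs in [19]. Polygonal lower bounds for path following are used in [21], and our oscillation argument is related to the mountain climbing problem [22].

Section 2 presents the algorithm and the upper bound. Section 3 proves the lower bound, Section 4 gives examples, and Section 5 concludes.

## 2. Complexity Analysis of the Noninterior Path Following Algorithm

Fix $x^{(0)}\in R^n$ and $\gamma\in R^m$ with $g(x^{(0)})<\gamma$. For $\mu\in[0,1]$, let
$$
\Omega(\mu)=\{x: g(x)\le\mu\gamma,\ h(x)=\mu h(x^{(0)})\},\qquad I(x,\mu)=\{i: g_i(x)=\mu\gamma_i\}.
$$
The feasible set is $\Omega=\Omega(0)$, and $B(x)=I(x,0)$. Following [6], take $C^2$ mappings $\xi_i,\eta_j:R^n\times R\to R^n$ with $\xi_i(x,0)=\eta_j(x,0)=0$, and put
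$$
\Xi(x,\mu,y,v)=(1-\mu)\big(\nabla g(x)y+\nabla h(x)v\big)+\sum_{i=1}^m\xi_i(x,\mu y_i)+\sum_{j=1}^l\eta_j(x,\mu v_j).
$$
We make the following assumptions, none of which involves $f$.

$(D_1)$ The union of the sets $\Omega(\mu)$, $\mu\in[0,1]$, is bounded.

$(D_2)$ For $\mu\in[0,1]$ and $x\in\Omega(\mu)$, the vectors $\nabla h_j(x)$, $j\le l$, and $\nabla g_i(x)$, $i\in I(x,\mu)$, are linearly independent.

$(D_3)$ Let $(x^j,\mu_j)\to(x,\mu)$ with $\mu_j\in[0,1]$ and $x\in\Omega(\mu)$, and let $y^j\ge0$. If $\Xi(x^j,\mu_j,y^j,v^j)$ and the components $y^j_i$, $i\notin I(x,\mu)$, are bounded, then $(y^j,v^j)$ is bounded.

$(D_4)$ If $x\in\Omega(1)$, the vector $y\ge0$ is supported on $I(x,1)$, and $x+\Xi(x,1,y,v)=x^{(0)}$, then $x=x^{(0)}$ and $v=0$. Moreover, $\nabla h(x^{(0)})^T\partial_v\Xi(x^{(0)},1,0,0)$ is nonsingular.

Let $N=n+m+l$, $w=(x,u,v)\in R^N$, and $z=(w,\mu)$. For $\lambda\in\Lambda^+$ and $a=(\alpha,\beta)\in P=[-1,1]^n\times[1,2]^m$, the homotopy is
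$$
H(w,\mu)=\begin{pmatrix}
(1-\mu)\nabla f(x)\lambda+\Xi\big(x,\mu,(1-\mu)u,v\big)+\mu(x-x^{(0)})+\mu(1-\mu)\alpha\\
h(x)-\mu h(x^{(0)})\\
U\big(g(x)-\mu\gamma\big)+\mu\beta
\end{pmatrix}. \tag{4}
$$
The system $H(w,0)=0$ consists of the three equations in (2).

To state uniform bounds we need a class of objectives. For $I\subset\{1,\dots,m\}$, put
$$
T_I(x)=\big(\nabla(f_1-f_p)(x),\dots,\nabla(f_{p-1}-f_p)(x),\ \nabla g_I(x),\ \nabla h(x)\big).
$$
For $L\ge1$ and an integer $0\le\rho\le d$, let $\mathcal F(L,\rho)$ consist of the $C^3$ mappings $f$ with the following two properties. Their derivatives of orders one to three are bounded by $L$. For all $x\in\Omega$, $I\subset B(x)$, $\lambda\in\Lambda^+$, $u_I\ge0$, and $v$,
$$
\|\nabla f(x)\lambda+\nabla g_I(x)u_I+\nabla h(x)v\|\le 1/L\quad\Longrightarrow\quad\sigma_{l+\rho}(T_I(x))\ge 1/L. \tag{5}
$$
These classes increase with $L$. We always write $k=d-\rho$.

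*Remark 1.* (1) The mapping (4) is the homotopy of [6] without its last block, $(1-\mu)(1-\sum_q\lambda_q)e_p-\mu(\lambda-\lambda^{(0)})=0$. Summing the rows of that block gives $\sum_q\lambda_q=1$, and hence $\lambda=\lambda^{(0)}$ for $0<\mu\le1$. So $\lambda$ is simply a parameter.

(2) Our assumptions are adapted from those of [5, 6]. We keep the linear independence used in [5], make the growth condition of [6] locally uniform, and impose the cone condition only at $\mu=1$ and only for $x^{(0)}$. For $\xi_i(x,t)=t\nabla g_i(x)$ and $\eta_j(x,t)=t\nabla h_j(x)$, we have $\Xi=\nabla g\,y+\nabla h\,v$. Then $(D_3)$ follows from $(D_2)$, and $(D_4)$ follows from $(D_2)$ and the normal cone condition for $\Omega(1)$.

(3) Any $C^3$ objective that satisfies the rank condition of Section 1 belongs to some $\mathcal F(L,\rho)$ after a cutoff outside a large ball. Otherwise take violations of (5) with $L\to\infty$ and $I$ fixed. Their multipliers are bounded by $(D_2)$, and a limit point solves (2) with $u$ supported on $I$ and $\operatorname{rank}T_I<l+\rho$. In particular, $\rho=0$ covers every $C^3$ objective.

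In this section, $(D_1)$–$(D_4)$ hold and $f\in\mathcal F(L,\rho)$. Positive constants $C,c,R$ may depend on the dimensions and on $g,h,\xi,\eta,x^{(0)},\gamma,L$. They do not depend on $f,\lambda,a$, or $\varepsilon$. Let
$$
Z=\{(w,\mu): H(w,\mu)=0,\ u>0,\ 0<\mu\le1\}.
$$

**Lemma 2.** *The set $Z$ has exactly one point $z^{(0)}$ with $\mu=1$, and $\partial_wH(z^{(0)})$ is nonsingular. There is a constant $R$ such that $\|w\|\le R$ on $Z$.*

*Proof.* On $Z$, the last two blocks of (4) give $x\in\Omega(\mu)$ and $g(x)<\mu\gamma$. For $\mu=1$, the first block and $(D_4)$ give $x=x^{(0)}$ and $v=0$. Then $u_i=\beta_i/(\gamma_i-g_i(x^{(0)}))$. At this point a vector $(\dot x,\dot u,\dot v)$ in the kernel of $\partial_wH$ satisfies $\dot x+\partial_v\Xi\,\dot v=0$ and $\nabla h^T\dot x=0$. By $(D_4)$, $\dot v=0$ and $\dot x=0$, and the third block gives $\dot u=0$.

Suppose that $\|w^j\|\to\infty$ along points of $Z$, where $f,\lambda,a$ may vary with $j$. By $(D_1)$ we may assume $(x^j,\mu_j)\to(x,\mu)$ with $x\in\Omega(\mu)$. The third block bounds $u_i^j$ for $i\notin I(x,\mu)$, and the first block bounds $\Xi$. By $(D_3)$, $y^j=(1-\mu_j)u^j$ and $v^j$ are bounded. Hence $\mu=1$ and $I(x,1)\ne\emptyset$. Passing to a subsequence in the first block gives $x+\Xi(x,1,y,v)=x^{(0)}$ with $y\ge0$ supported on $I(x,1)$. Thus $x=x^{(0)}$, which contradicts $I(x^{(0)},1)=\emptyset$. $\square$

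The parameter $a$ enters (4) with a factor $\mu$, so its effect fades near the end of the path. We compensate by measuring $H$ and $\mu$ in units of $\mu$, and $w$ in units of $\sqrt\mu$. For $\mu>0$, define
$$
S(z)=\operatorname{diag}(\sqrt\mu\,I_N,\ \mu),\qquad A(z)=\mu^{-1}DH(z)S(z),
$$
$$
\sigma(z)=\min\{1,\sigma_N(A(z))\},\qquad\|\dot z\|_z=\|S(z)^{-1}\dot z\|,
$$
where $DH$ is the Jacobian with respect to $z$.

**Lemma 3.** *On $Z$, the matrix $\bar A=(A(z),\ \mu^{-1}\partial_aH)$ satisfies $\sigma_N(\bar A)\ge c$.*

*Proof.* Otherwise there are points of $Z$, with varying $f,\lambda,a$, and unit vectors $e^j=(e^j_1,e^j_2,e^j_3)$ such that $\bar A_j^Te^j\to0$. We may assume that $w^j,\mu_j,a^j$, and $e^j$ converge. Multiplying the $w$-columns by $\sqrt{\mu_j}\le1$ gives $(\partial_wH)^Te^j\to0$.

If $\mu_j\to1$, the term of (4) containing $f$ disappears in the limit. Then $\partial_wH$ tends to the nonsingular matrix of Lemma 2, a contradiction. If $\lim\mu_j<1$, the $\alpha$-columns give $e_1^j\to0$ and the $\beta$-columns give $e^j_3\to0$. Since $\partial_xH$ is bounded, the limits satisfy $\nabla h(x)e_2=0$ and $\|e_2\|=1$, contrary to $(D_2)$. $\square$

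Since $H$ is $C^2$, Lemma 3 allows us to apply the parameterized Sard theorem [1]. For each $\lambda$ and almost every $a$, the matrix $DH$ has rank $N$ on $Z$. Call such an $a$ *regular*. Then $Z$ is a one-dimensional manifold whose only boundary point is $z^{(0)}$, so the component $\Gamma$ of $z^{(0)}$ is a half-open arc. No $u_i$ vanishes at a zero of $H$ with $\mu>0$. Hence the sets $Z\cap\{\mu\ge\varepsilon\}$ are compact, and $\mu\to0$ along $\Gamma$.

Wherever $DH$ has rank $N$, we orient its kernel by the sign of $\det\binom{DH}{\dot z^T}$, as in [2]. We choose the sign so that the positive direction at $z^{(0)}$ points into $\mu<1$.

Let $M\ge1$ be a bound for $2\|D^2H\|$ on $\{\|w\|\le R+3,\ 0\le\mu\le4\}$, valid for all $f\in\mathcal F(L,\rho)$, $\lambda$, and $a$.

**Algorithm 4.** Start from $z=z^{(0)}$. While $\mu>\varepsilon$, perform the following step.

1. Compute $A=A(z)$, $S=S(z)$, the step length $\Delta=\sigma(z)/(100M)$, and the unit vector $t\in\ker A$ for which $St$ is positively oriented.
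2. (Predictor) Put $\hat z=z+\Delta St$.
3. (Corrector) Replace $z$ by $z^+=\hat z-\mu^{-1}SA^\dagger H(\hat z)$, where $A^\dagger$ is the Moore-Penrose inverse.

Each step uses one Jacobian and one value of $H$. Let $\mathrm{IT}$ be the number of steps. Fix a closed ball $X$ containing all points within distance $1$ of $\bigcup_\mu\Omega(\mu)$, and define
$$
\mathcal N_\theta=\{(w,\mu): x\in X,\ u>0,\ \mu>0,\ \|H(w,\mu)\|\le\theta\mu\},\qquad
\mathcal L(\varepsilon)=\int_{Z\cap\{\mu\ge\varepsilon\}}\frac{\|dz\|_z}{\sigma(z)}.
$$

**Lemma 5.** *If $a$ is regular, Algorithm 4 is well defined and stops at a $C\varepsilon$-KKT point after $\mathrm{IT}\le200M\mathcal L(\varepsilon/2)$ steps. The polygonal line through its iterates lies in $\mathcal N_\theta$ for $\theta=10^{-4}/M$.*

*Proof.* Consider a point $z$ satisfying
$$
\|w\|\le R+1,\qquad0<\mu\le2,\qquad\sigma(z)>0,\qquad\|H(z)\|\le\tfrac12\mu M\Delta^2. \tag{6}
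$$
Let $\Phi(\zeta)=\mu^{-1}H(z+S\zeta)$. Since $\|S\|^2\le2\mu$, the derivative $D\Phi$ is $M$-Lipschitz on the unit ball. Also $D\Phi(0)=A$ and $\|A^\dagger\|\le1/(100M\Delta)$.

Consider the cylinder of points $\zeta=st+y$ with $y\perp t$, $|s|\le2\Delta$, and $\|y\|\le2\Delta$. On it, $\|\zeta\|\le3\Delta\le0.03$ and $\|D\Phi(\zeta)-A\|\le0.03\,\sigma(z)$. For $z'=z+S\zeta$ we have
$$
A(z')=D\Phi(\zeta)\operatorname{diag}\big(\sqrt{\mu/\mu'}\,I_N,\ 1\big).
$$
Therefore $\mu'$, $\sigma(z')$, and $\|\cdot\|_{z'}$ agree with their values at $z$ up to a factor $1.05$.

For fixed $s$, the map $y\mapsto y-A^\dagger\Phi(st+y)$ has Lipschitz constant $0.03$. It moves $0$ by at most $0.025\Delta$, because $\|\Phi(st)\|\le2.5M\Delta^2$. By the contraction principle, the zeros of $\Phi$ in the cylinder form one smooth arc $st+y(s)$, with $\|y(s)\|\le0.03\Delta$. The kernel of $D\Phi$ is nowhere orthogonal to $t$ in the cylinder. By continuity, increasing $s$ is the positive direction. Call $z+Sy(0)$ the *foot* of $z$.

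We show by induction that each iterate satisfies (6) and has its foot on $\Gamma$. This holds for $z^{(0)}$. Assume it for $z$. The part $s\ge0$ of the arc lies on $\Gamma$: it could leave $Z$ only through $z^{(0)}$, where the positive direction points inward.

The new iterate has coordinate $\Delta t+e$, where $e=-A^\dagger\Phi(\Delta t)\perp t$. Taylor's formula gives
$$
\|\Phi(\Delta t)\|\le M\Delta^2,\qquad\|e\|\le0.01\Delta,\qquad\|\Phi(\Delta t+e)\|\le M(\Delta+\|e\|)\|e\|\le0.011M\Delta^2.
$$
In these coordinates, $z^+$ is within $0.04\Delta$ of the point $\Delta t+y(\Delta)$ of $\Gamma$. Together with the comparisons above, these estimates prove (6) for $z^+$.

The foot of $z^+$ is within $0.03\cdot1.05^2\Delta<0.04\Delta$ of $z^+$. It therefore lies in the cylinder, on the arc, at some $s\ge0.96\Delta$. This completes the induction.

The feet advance monotonically along $\Gamma$. The arc between consecutive feet lies in $\{\mu\ge\varepsilon/2\}$ and contributes at least
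$$
\frac{0.96\Delta}{1.05^2\,\sigma(z)}\ge\frac1{200M}
$$
to $\mathcal L(\varepsilon/2)$. This integral is finite by compactness, and the bound on $\mathrm{IT}$ follows.

On the segment from $0$ to $\Delta t+e$ we have $\|\Phi\|\le\frac12M\Delta^2+\frac18M(1.01\Delta)^2$. Hence $\|H(z')\|\le\mu'M\Delta^2\le10^{-4}\mu'/M$ along the polygonal line. Since $\beta_i\ge1$, the products $u_i(\mu\gamma_i-g_i)$ remain positive. By continuity, $u>0$ and $g<\mu\gamma$ throughout. The line stays within distance $1$ of $\Gamma$, so $x\in X$. Finally, at the last iterate, $\|H(w,0)\|\le\|H(w,\mu)\|+C\mu\le C\varepsilon$. $\square$

It remains to average $\mathcal L$. We use two general lemmas.

**Lemma 6.** *Let $V\subset R^s$ be convex with diameter at most $C_0$, and let $G$ be a $C^2$ map with $\|D^2G\|\le C_0$ on $V$. Let $0\le r\le s$ and $0<\delta\le1$. Suppose that $\|G\|\le C_0\delta$ and $\sigma_r(DG)\ge1/C_0$ on $Y\subset V$. Then $Y$ is covered by at most $C_1\delta^{r-s}$ sets of diameter at most $C_1\delta$. If $G=0$ on $Y$, the $(s-r)$-dimensional Hausdorff measure of $Y$ is at most $C_2$. The constants $C_1,C_2$ depend only on $C_0$ and $s$.*

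*Proof.* Divide $V$ into a bounded number of convex pieces of diameter at most $1/(2C_0^2)$. In a piece meeting $Y$, choose $y_0\in Y$. Let $\Pi$ be the orthogonal projection onto the span of the first $r$ right singular vectors of $DG(y_0)$. For $y,y'\in Y$ in this piece,
$$
\|\Pi(y-y')\|\le C_0\|DG(y_0)(y-y')\|\le2C_0^2\delta+\tfrac12\|y-y'\|.
$$
Thus $\|y-y'\|\le4C_0^2\delta+2\|(I-\Pi)(y-y')\|$. Dividing the range of $I-\Pi$ into cubes of side $\delta$ gives the cover. If $G=0$ on $Y$, let $\delta\to0$. $\square$

**Lemma 7** (quantitative parameterized Sard theorem). *Let $Q\subset R^{N+1}$ and $P_0\subset R^q$ be convex, with $\operatorname{diam}(Q\times P_0)\le C_0$. Let $\Psi(\zeta,a)\in R^N$ be $C^2$ near $Q\times P_0$, with $\|D^2\Psi\|\le C_0$ on that set. Let $Y\subset Q\times P_0$ be a Borel set on which $\Psi=0$ and $\sigma_N(D\Psi)\ge1/C_0$, and put $Y_a=\{\zeta:(\zeta,a)\in Y\}$. Then*
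$$
\int_{P_0}\int_{Y_a}\frac{\|d\zeta\|}{\min\{1,\sigma_N(\partial_\zeta\Psi)\}}\,da\le C_3, \tag{7}
$$
*where $C_3$ depends only on $C_0$, $N$, and $q$.*

*Proof.* The set $Y$ lies in the $(q+1)$-dimensional $C^2$ manifold of regular zeros of $\Psi$. By Lemma 6 it has bounded volume. Let $\pi$ be the projection of this manifold to the $a$-space, and let $J$ be the product of the $q$ singular values of $d\pi$. All of them are at most $1$, so $J\le\sigma_q(d\pi)\le1$.

At a point of $Y$, put $b=\sigma_N(\partial_\zeta\Psi)$, and choose a unit vector $e$ with $\|(\partial_\zeta\Psi)^Te\|=b$. If $b\le1/(2C_0)$, then $e'=(\partial_a\Psi)^Te$ has norm at least $1/(2C_0)$. Every tangent vector $(\dot\zeta,\dot a)$ satisfies
$$
|e'\cdot\dot a|=|e\cdot\partial_\zeta\Psi\,\dot\zeta|\le b\|\dot\zeta\|.
$$
Hence $\sigma_q(d\pi)\le2C_0b$. In all cases, therefore, $J\le\min\{1,2C_0b\}$.

By Sard's theorem, $b>0$ on $Y_a$ for almost all $a$. The coarea formula [23] shows that the left side of (7) equals the integral of $J/\min\{1,b\}$ over $Y\cap\{b>0\}$. This integrand is at most $\max\{1,2C_0\}$. $\square$

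For $\nu=0,1,\dots$, put $\delta=2^{-\nu/2}$. A *cell of level $\nu$* is the product of a cube of the grid $\delta\mathbb Z^N$ in the $w$-space with the interval $\delta^2/2<\mu\le\delta^2$. For a given $\lambda$, call the cell *occupied* if it meets $Z$ for some $a\in P$.

**Lemma 8.** *If $\lambda$ is uniform on $\Lambda^+$, the expected number of occupied cells of level $\nu$ is at most $C\delta^{-k}$.*

*Proof.* By Lemma 2, it suffices to treat small $\delta$. For $I\subset\{1,\dots,m\}$, let $Y_I$ be the set of pairs $(w,\lambda)$ such that $I=\{i:u_i>\delta\}$ and $(w,\mu)\in Z$ for some $a\in P$ and $\mu\le\delta^2$. Use $\lambda_1,\dots,\lambda_{p-1}$ as coordinates on $\Lambda^+$, and define
$$
G_I(w,\lambda)=\big(\nabla f(x)\lambda+\nabla g(x)u+\nabla h(x)v,\ \ h(x),\ \ g_I(x),\ \ u_{I^c}\big)\in R^N.
$$
Its second derivatives are bounded on $\{\|w\|\le R\}\times\Lambda^+$. On $Y_I$, its first two blocks are $O(\delta^2)$. For $i\in I$ we have $0<\mu\gamma_i-g_i(x)=\mu\beta_i/u_i\le2\delta$. Hence $\|G_I\|\le C\delta$ on $Y_I$.

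For sufficiently small $\delta$, uniformly in $f$, we have on $Y_I$
$$
\sigma_{l+\rho}(T_I(x))\ge\frac1{2L},\qquad\sigma_{l+|I|}\big(\nabla h(x),\nabla g_I(x)\big)\ge c. \tag{8}
$$
To see this, take any sequence of such points with $\delta\to0$ and $x\to\bar x$, allowing $f$ to vary. Then $\bar x\in\Omega$ and $I\subset B(\bar x)$. The second inequality eventually holds by $(D_2)$ and the compactness of $\Omega$. Since the gradients of $f$ are uniformly Lipschitz, the residual in (5) at $\bar x$ tends to zero, and so does $T_I(x)-T_I(\bar x)$. Thus the first inequality eventually holds too.

Apply $DG_I^T$ to $e=(e_1,e_2,e_3,e_4)$. The components corresponding to $(\lambda,u_I,v)$, to $x$, and to $u_{I^c}$ are, respectively,
$$
T_I^Te_1,\qquad We_1+\nabla h\,e_2+\nabla g_I\,e_3,\qquad\nabla g_{I^c}^Te_1+e_4,
$$
where $W$ is a bounded matrix. Restrict $e_1$ to the span of the first $l+\rho$ left singular vectors of $T_I$. By (8), these components successively bound $e_1$, then $(e_2,e_3)$, and then $e_4$. So $\|DG_I^Te\|\ge c\|e\|$ on a subspace of dimension $N-k$, which means that $\sigma_{N-k}(DG_I)\ge c$.

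Lemma 6, with $s=N+p-1$ and $r=N-k$, covers $Y_I$ by at most $C\delta^{-(k+p-1)}$ sets of diameter at most $C\delta$. Each set accounts for at most $C$ cells. The probability that $\lambda$ lies in its projection is at most $C\delta^{p-1}$. Summing over these sets and over $I$ proves the lemma. $\square$

We can now prove the first main result.

**Theorem 9.** *Let $(D_1)$–$(D_4)$ hold, let $f\in\mathcal F(L,\rho)$, and put $k=d-\rho$. Choose $a\in P$ and $\lambda\in\Lambda^+$ independently and uniformly, and let $0<\varepsilon\le1/2$. With probability one, Algorithm 4 stops at a $C\varepsilon$-KKT point, and*
$$
\mathbb E\,\mathrm{IT}\le\begin{cases}CM\,\varepsilon^{-k/2},&k\ge1,\\ CM\log(1/\varepsilon),&k=0.\end{cases}
$$
*For $k\ge2$, the expected Euclidean length of $\Gamma\cap\{\mu\ge\varepsilon\}$ is at most $C\varepsilon^{-(k-1)/2}$.*

*Proof.* Fix $\lambda$ and an occupied cell of level $\nu$. Put $\zeta=(w/\delta,\mu/\delta^2)$ and $\Psi(\zeta,a)=H/\delta^2$. In these coordinates the cell has bounded diameter. Since $\partial_w\partial_aH=0$ and $\partial_a^2H=0$, the only second derivatives of $\Psi$ that can be nonzero are
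$$
\partial_w^2H,\qquad\delta\,\partial_w\partial_\mu H,\qquad\delta^2\,\partial_\mu^2H,\qquad\partial_\mu\partial_aH.
$$
They are bounded independently of $\nu$, because occupied cells lie in a fixed bounded set.

The matrices $\partial_\zeta\Psi$ and $D\Psi$ arise from $A$ and $\bar A$ by multiplying columns by numbers in $[1/2,1]$. Also $\|dz\|_z\le2\|d\zeta\|$ and $\|dz\|\le\delta\|d\zeta\|$. By Lemma 3, we may apply Lemma 7 to the pairs $(\zeta,a)$ with $z\in Z$. On average over $a$, the cell contributes at most $C$ to $\mathcal L$ and at most $C\delta$ to the Euclidean length.

Averaging over $\lambda$ and using Lemma 8, we obtain
$$
\mathbb E\,\mathcal L(\varepsilon/2)\le C\sum_{0\le\nu\le\log_2(2/\varepsilon)}2^{\nu k/2}.
$$
Lemma 5 gives the assertions about the algorithm. The expected length is bounded by the same sum with $k-1$ in place of $k$. $\square$

Running the algorithm with $\varepsilon/C$ in place of $\varepsilon$ gives (3). For $\rho=0$, the weight need not be random: apply the theorem to the single objective $\lambda^Tf$.

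## 3. Sharpness of the Complexity Bound

We construct objectives for which each of $k$ coordinates multiplies the number of oscillations of $\mu$ by about $\varepsilon^{-1/2}$. The following lemma contains the mechanism.

**Lemma 10.** *Let $K\ge1$, $\omega>0$, and $Q=\lfloor\omega K/\pi\rfloor-1\ge1$. Let $\tau,e_1,\dots,e_k$ be continuous functions on a compact interval $J$ such that*
$$
|e_i+3iK\sin(\omega e_i)-\tau|\le K,\qquad i=1,\dots,k. \tag{9}
$$
*Call a subinterval an $i$-swing if the values of $\tau$ at its ends differ by at least $(6i+3)K$. For $1\le i\le k$, the values of $e_i$ at the ends of an $i$-swing differ by at least $K$. If $J$ is a $k$-swing, then for each $0\le i\le k$ it contains $Q^{k-i}$ $i$-swings with disjoint interiors.*

*Proof.* Over an $i$-swing, (9) shows that $e_i$ changes by at least $(6i+3)K-6iK-2K=K$. It therefore passes through $Q+1$ consecutive points at which $\sin(\omega e)=\pm1$. Consider the first passage times through these points. Between consecutive times, the sine changes by $2$ and $e_i$ changes by $\pi/\omega\le K$. So $\tau$ changes by at least $6iK-3K=(6(i-1)+3)K$. Each $i$-swing thus contains $Q$ nonoverlapping $(i-1)$-swings, and induction finishes the proof. $\square$

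Next we need a reference objective adapted to the given constraints.

**Lemma 11.** *Under $(D_1)$ and $(D_2)$, there is a compactly supported $C^3$ function $F$ such that the problem of minimizing $F$ on $\Omega$ has finitely many KKT points. Each KKT point $\bar x$ satisfies $g(\bar x)<0$, and on a neighborhood of $\bar x$ in $R^n$,*
$$
F(x)=F(\bar x)+\frac12\sum_{i=1}^db_iy_i^2,\qquad y=E^T(x-\bar x). \tag{10}
$$
*Here all $b_i\ne0$, and the columns $E_i$ of $E$ form an orthonormal basis of $\ker\nabla h(\bar x)^T$.*

*Proof.* By compactness there is $t>0$ with the following property. For every $x\in\Omega$, a linear combination of the $\nabla h_j(x)$ and of those $\nabla g_i(x)$ with $g_i(x)\ge-t$ has norm at least $t$ times the norm of its coefficient vector. Put
$$
F_0(x)=\sum_{i=1}^m\max\{g_i(x)+t,0\}^4+\bar c^{\,T}x,\qquad\|\bar c\|<4t^4.
$$
At a KKT point with an active inequality, $-\bar c$ would be such a combination with a coefficient at least $4t^3$. This is impossible.

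By Sard's theorem we can choose $\bar c$ so that $F_0$ is a Morse function on the manifold $\{h=0,\ g<0\}$. Its KKT set is discrete, and it is compact by $(D_2)$, so it is finite.

Near a KKT point, use $y$ as a coordinate on this manifold, choosing $E$ to diagonalize the Hessian. On the manifold, $F_0$ differs from a quadratic of the form (10) by $O(\|y\|^3)$, and their gradients differ by $O(\|y\|^2)$. Replace $F_0$ by this quadratic near $\bar x$, using a cutoff in $R^n$ at a small scale $r_0$. The gradient on the manifold changes by $O(r_0\|y\|)$, while its norm was at least $c\|y\|$. So the KKT set is unchanged. A final cutoff outside a large ball gives $F$. $\square$

**Theorem 12.** *Let $(D_1)$–$(D_4)$ hold. Let $0\le\rho\le\min\{p-1,d-1\}$, $k=d-\rho$, and $0<\kappa<1$. There are positive constants $\theta,L,c,\varepsilon_0$ and a set $P'\subset P$ of probability at least $1-\kappa$ with the following property.*

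*For each $0<\varepsilon\le\varepsilon_0$ there is $f\in\mathcal F(L,\rho)$ such that, for all $a\in P'$ and $\lambda\in\Lambda^+$, every continuous curve in $\mathcal N_\theta$ from $z^{(0)}$ to $\{\mu\le\varepsilon\}$ satisfies both of the following.*

*(a) It cannot be divided into fewer than $c\varepsilon^{-k/2}$ arcs on which $\mu$ is monotone. In particular, if it is polygonal, it has at least $c\varepsilon^{-k/2}$ segments.*

*(b) Its part in $\{\mu\ge\varepsilon\}$ has length at least $c\varepsilon^{-(k-1)/2}$.*

*Proof.* (1) *The objectives.* Take $F$ from Lemma 11. Choose $r_1>0$ so that the closed balls of radius $2r_1$ about its KKT points are disjoint. We also require that, on each ball, (10) holds, $g<0$, and $x\mapsto(y,h(x))$ is bi-Lipschitz with nonsingular Jacobian. Call the concentric open balls of radius $r_1$ the *inner balls*. Let $\chi$ be a smooth cutoff that equals $1$ on the inner balls and is supported inside the larger ones.

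Let $0<r<1$, and let $\psi_1,\dots,\psi_k$ be smooth functions with
$$
|\psi_i(t)-t|\le3r\qquad\text{for }|t|\le2r_1. \tag{11}
$$
On each of the larger balls, define
$$
f_q(x)=F(x)+\chi(x)\Big(\sum_{i=1}^kb_i\int_0^{y_i}(\psi_i(t)-t)\,dt+r\,y_{k+q}\Big), \tag{12}
$$
where the last term is omitted for $q>\rho$. Elsewhere put $f_q=F$. In steps (1) and (2), constants are independent of $r,\theta,\lambda,a$, and the $\psi_i$. In particular, $\|\nabla f_q-\nabla F\|\le Cr$.

We claim that, for small $r$, every point of $\mathcal N_{1/2}$ with $\mu\le r$ satisfies $\|w\|\le C$ and has $x$ in an inner ball. Take any sequence of such points with $r\to0$. Since $X$ is compact, we may assume that $x$ converges. The last two blocks of (4) show that the limit lies in $\Omega$ and that the multipliers of its inactive constraints tend to zero. The first block and $(D_3)$ bound all multipliers. The limit is therefore a KKT point of $F$, which proves the claim.

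In the same way, using $(D_2)$ to bound the multipliers, any $x\in\Omega$ whose residual in (5) is at most $r$ lies in an inner ball when $r$ is small. There $T_I$ contains the columns $rE_{k+1},\dots,rE_d$ and $\nabla h(x)$, because $\rho\le p-1$. Hence $\sigma_{l+\rho}(T_I)\ge cr$. Thus (5) holds whenever $L\ge C/r$.

(2) *Reduction to scalar relations.* Consider a point of $\mathcal N_\theta$ with $\theta\le1/2$ and $\mu\le r$, lying over the inner ball about $\bar x$. There $\nabla f(x)\lambda=E\varphi$, where
$$
\varphi_i=b_i\psi_i(y_i)\quad(i\le k),\qquad\varphi_{k+q}=b_{k+q}y_{k+q}+r\lambda_q\quad(q\le\rho).
$$
Since $g$ is bounded away from zero on this ball, the third block of (4) gives $u=O(\mu)$. The first block then gives $E\varphi+\nabla h(x)v=O(\mu)$. Hence $\varphi=O(\mu)$ and $v=O(\mu)$. By (11), $y=O(r)$. Also $h(x)=O(\mu)$, so $x-\bar x=O(r)$.

It follows that the terms of (4) involving $\xi$ and $\eta$ are $O(\mu^2)$, and that
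$$
\frac{u_j}\mu=-\frac{\beta_j}{g_j(\bar x)}+O(\theta+r),\qquad E_i^T\nabla h(x)v=O(r\mu).
$$
Multiplying the first block by $E_i^T/\mu$, we obtain for $i\le k$
$$
\frac{b_i\psi_i(y_i)}\mu=-\ell_i(a)+O(\theta+r),\qquad
\ell_i(a)=E_i^T\Big(\alpha+\bar x-x^{(0)}-\sum_{j=1}^m\beta_j\frac{\nabla g_j(\bar x)}{g_j(\bar x)}\Big). \tag{13}
$$

Each $E_i^T\alpha$ has a bounded density and is independent of $\beta$. There are finitely many pairs $(\bar x,i)$. Choose $c_0>0$ so that the set $P'$ on which all $|\ell_i(a)|\ge2c_0$ has probability at least $1-\kappa$. Now fix $\theta$ and $r$ so small that step (1) applies and the error in (13) is at most $c_0$. The $\ell_i$ are bounded on $P$. Hence there is $K\ge1$, independent of the $\psi_i$, such that
$$
\big|\log|\psi_i(y_i)|-\log\mu\big|\le K,\qquad i=1,\dots,k, \tag{14}
$$
at every point of $\mathcal N_\theta$ with $\mu\le r$, whenever $a\in P'$.

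(3) *The oscillating functions.* Put $T=(6k+3)K$ and $\omega=\varepsilon^{-1/2}$. Fix a smooth odd function $\psi^0$ that vanishes on $[-r,r]$, is nonnegative for $t\ge0$, and satisfies $|\psi^0(t)-t|\le2r$. Fix a smooth function $\vartheta:R\to[0,1]$ that equals $1$ on $[-2T,2T]$ and vanishes outside $[-3T,3T]$. With $e(t)=4T+\log(|t|/r)$, define
$$
\psi_i(t)=\psi^0(t)+\frac{\varepsilon t}r\exp\Big(4T+3iK\,\vartheta(e(t))\sin(\omega e(t))\Big),\qquad\psi_i(0)=0. \tag{15}
$$
The oscillating factor is constant outside a fixed compact subset of $\{0<|t|<r\}$, so $\psi_i$ is smooth. On $|t|\le2r_1$, the $j$th derivative of $\psi_i-\psi^0$ is $O(\varepsilon\omega^j)$ for $j=0,1,2$. Therefore (11) holds for small $\varepsilon$.

Since $\varepsilon\omega^2=1$, the derivatives of (12) up to order three are bounded independently of $\varepsilon$. Together with step (1), this gives $f\in\mathcal F(L,\rho)$ for a fixed $L$. Choose $\varepsilon_0$ so small that, in addition, $\varepsilon\exp T\le r$ and the number $Q$ of Lemma 10 is at least $1$.

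(4) *Counting.* Take a curve as in the statement, and put $\tau=\log(\mu/\varepsilon)$ along it. Let $s_2$ be the first time at which $\tau=0$, and let $s_1$ be the last earlier time at which $\tau=T$. On $J=[s_1,s_2]$ we have $0\le\tau\le T$. The curve stays over a single inner ball, and (14) holds.

By (14), $0<|\psi_i(y_i)|\le\varepsilon\exp(T+K)$. By (15), $|\psi_i(t)|\ge\varepsilon\exp(4T)$ for $|t|\ge r$. Hence $0<|y_i|<r$ on $J$. The functions $e_i=e(y_i)$ are continuous, and (14) becomes
$$
|e_i+3iK\vartheta(e_i)\sin(\omega e_i)-\tau|\le K.
$$
This forces $e_i\in[-T,2T]$, where $\vartheta=1$. So (9) holds, and $J$ is a $k$-swing.

By Lemma 10 with $i=0$, the total variation of $\tau$ on $J$ is at least $3KQ^k$. An arc on which $\mu$ is monotone contributes at most $T$ to this variation. At least $Q^k/(2k+1)\ge c\varepsilon^{-k/2}$ arcs are therefore needed, which proves (a).

The interval $J$ also contains $Q^{k-1}$ nonoverlapping $1$-swings. Over each, $e_1$ changes by at least $1$, so $|y_1|=r\exp(e_1-4T)$ changes by at least $r\exp(-5T)$. This proves (b). $\square$

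**Corollary 13.** *Let $(D_1)$–$(D_4)$ hold and let $0\le\rho\le\min\{p-1,d-1\}$. Fix $L$ sufficiently large, and then $M$ sufficiently large. With $a$ and $\lambda$ as in Theorem 9, Algorithm 4 satisfies*
$$
\sup_{f\in\mathcal F(L,\rho)}\mathbb E\,\mathrm{IT}=\Theta\big(\varepsilon^{-(d-\rho)/2}\big)\qquad\text{as }\varepsilon\to0.
$$
*If $d-\rho\ge2$, the worst-case expected length of $\Gamma\cap\{\mu\ge\varepsilon\}$ is $\Theta(\varepsilon^{-(d-\rho-1)/2})$.*

*Proof.* Theorem 9 gives the upper bounds. Apply Theorem 12 with $\kappa=1/2$. The path $\Gamma$ lies in $\mathcal N_\theta$. By Lemma 5, so does the polygonal line of the algorithm once $10^{-4}/M\le\theta$. $\square$

## 4. Examples

In these examples, objectives are understood to be cut off outside a large ball, as in Remark 1.

*Example 1* (arbitrary initial points). Let $g(x)=\|x\|^2-1$, $l=0$, and $\xi_1(x,t)=2tx$. Take any $x^{(0)}\in R^n$ and any $\gamma>\max\{0,g(x^{(0)})\}$. The sets $\Omega(\mu)$ are balls, so $(D_1)$–$(D_4)$ hold. By Corollary 13 with $\rho=0$, the worst-case expected cost is $\Theta(\varepsilon^{-n/2})$, whether $x^{(0)}$ is interior or exterior. In particular, no exponent independent of $n$ is possible, even for this feasible set.

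*Example 2* (two objectives). For $p=2$, assumption $(D_2)$ shows that the rank condition with $\rho=1$ can fail only at a feasible point where both objectives are stationary on $\{h=0\}$. If there is no such point, Theorem 9 applies with $k=d-1$.

Consider the fourth test problem of [6]:
$$
f=\big(x_1^2+x_2^2,\ 2x_1^2+(x_2-2)^2\big),\qquad g=(-x_2-6,\ x_2-6),\qquad h=3x_1-2x_2^2-7.
$$
Its auxiliary mappings are $\xi_1(x,t)=(0,-t)^T$, $\xi_2(x,t)=(0,t)^T$, and $\eta_1(x,t)=(10t,0)^T$. Take any $x^{(0)}$ and any $\gamma\ge0$ with $\gamma>g(x^{(0)})$. Each $\Omega(\mu)$ is a compact parabolic arc, and at most one inequality is active at any point. So $(D_1)$ and $(D_2)$ hold. Moreover,
$$
\Xi=\big((3+7\mu)v,\ \ y_2-y_1-4(1-\mu)x_2v\big)^T,
$$
which gives $(D_3)$.

In $(D_4)$, the equation $x_2+y_2-y_1=x_2^{(0)}$ excludes an active inequality. Hence $x_2=x_2^{(0)}$, and then $x_1=x_1^{(0)}$ and $v=0$. Also $\nabla h^T\partial_v\Xi=30$.

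On $\Omega$, parameterized by $x_2$, the first objective is stationary only at $x_2=0$, where the second has derivative $-4$. Thus $\rho=d=1$, and the expected number of steps is $O(\log(1/\varepsilon))$ from every initial point.

*Example 3* (random linear perturbations). Let the constraints satisfy $(D_1)$–$(D_4)$, let $F$ be any $C^3$ function, and fix $s>0$. Put $f_q=F+sx_q$ for $q\le n$ and $f_{n+1}=F$. The gradients of the differences span $R^n$, so $\rho=d$. The homotopy treats the randomly perturbed objective $F+s\sum_{q\le n}\lambda_qx_q$. It reaches an $\varepsilon$-KKT point of that objective in $O(\log(1/\varepsilon))$ expected steps. The constant depends on $s$, but it depends on $F$ only through a $C^3$ bound.

## 5. Conclusions

Under $(D_1)$–$(D_4)$, the probability-one existence theorem for the noninterior combined homotopy has a quantitative form. The expected number of predictor-corrector steps is $O(\varepsilon^{-(d-\rho)/2})$ for $\rho<d$ and logarithmic for $\rho=d$. For $\rho\le\min\{p-1,d-1\}$, no admissible initial point, choice of auxiliary mappings, or step rule confined to a sufficiently narrow neighborhood of the path improves the worst-case exponent.

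We have not estimated how the constants grow with the dimension. It also remains to find the exact exponent for data with more than three bounded derivatives, and under a constraint qualification weaker than linear independence.

## References

[1] S. N. Chow, J. Mallet-Paret, and J. A. Yorke, "Finding zeroes of maps: homotopy methods that are constructive with probability one," *Mathematics of Computation*, vol. 32, pp. 887–899, 1978.

[2] E. L. Allgower and K. Georg, *Introduction to Numerical Continuation Methods*, SIAM, Philadelphia, 2003.

[3] L. T. Watson, "Theory of globally convergent probability-one homotopies for nonlinear programming," *SIAM Journal on Optimization*, vol. 11, pp. 761–780, 2001.

[4] Z. H. Lin, B. Yu, and G. C. Feng, "A combined homotopy interior point method for convex nonlinear programming," *Applied Mathematics and Computation*, vol. 84, pp. 193–211, 1997.

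[5] W. Song and G. M. Yao, "Homotopy method for a general multiobjective programming problem," *Journal of Optimization Theory and Applications*, vol. 138, pp. 139–153, 2008.

[6] M. Su, Z. Zha, and Z. Xu, "A noninterior path following algorithm for solving a class of multiobjective programming problems."

[7] O. Ogunleye, G. Yao, J. Zhang, and M. Bui, "A homotopy continuation framework for constrained multiobjective optimization," arXiv:2605.00003, 2026.

[8] B. Yu, Q. Xu, and G. Feng, "On the complexity of a combined homotopy interior method for convex programming," *Journal of Computational and Applied Mathematics*, vol. 200, pp. 32–46, 2007.

[9] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming," arXiv:2604.04376, 2026.

[10] M. Shub and S. Smale, "Complexity of Bezout's theorem V: polynomial time," *Theoretical Computer Science*, vol. 133, pp. 141–164, 1994.

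[11] M. Shub, "Complexity of Bezout's theorem VI: geodesics in the condition (number) metric," *Foundations of Computational Mathematics*, vol. 9, pp. 171–178, 2009.

[12] P. Lairez, "Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems," *Journal of the American Mathematical Society*, vol. 33, pp. 487–526, 2020.

[13] K. Lee, "A priori bounds for certified Krawczyk homotopy tracking," arXiv:2512.01355, 2025.

[14] J. Renegar, "Rudiments of an average case complexity theory for piecewise-linear path following algorithms," *Mathematical Programming*, vol. 40, pp. 113–163, 1988.

[15] Y. Yomdin, "Sard's theorem and its improved versions in numerical analysis," in *Computational Solution of Nonlinear Systems of Equations*, Lectures in Applied Mathematics, vol. 26, American Mathematical Society, 1990.

[16] M. J. Todd, "On the computational complexity of piecewise-linear homotopy algorithms," *Mathematical Programming*, vol. 24, pp. 216–224, 1982.

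[17] S. Smale, "Global analysis and economics I: Pareto optimum and a generalization of Morse theory," in *Dynamical Systems*, M. M. Peixoto, Ed., Academic Press, New York, 1973.

[18] C. Hillermeier, "Generalized homotopy approach to multiobjective optimization," *Journal of Optimization Theory and Applications*, vol. 110, pp. 557–583, 2001.

[19] O. Hinder and Y. Ye, "Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints," arXiv:1807.00404.

[20] H. Zhou, M. Sugiyama, and T. Suzuki, "Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds," arXiv:2610.02791, 2026.

[21] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, pp. 140–178, 2018.

[22] J. E. Goodman, J. Pach, and C. K. Yap, "Mountain climbing, ladder moving, and the ring-width of a polygon," *American Mathematical Monthly*, vol. 96, pp. 494–510, 1989.

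[23] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.
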